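# A Short Proof of the Separation Theorems for Weakened RLT Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Djeumou Fomeni, Kaparis and Letchford derived cutting planes for mixed 0-1 polynomial programs with bounded variables, by weakening inequalities of higher degree. They showed that, for fixed degrees, these cutting planes can be separated in polynomial time at a solution of the RLT relaxation, as can their disjunctively strengthened $(s,t)$ inequalities. We give a single short proof of both results. The point is that a strengthened inequality is itself a weakening, obtained with a different multiplier. One formula then yields both validity and separation, for the ordinary and strengthened $(s,t)$ inequalities alike.

**Keywords:** polynomial optimisation, cutting planes, reformulation-linearization technique, separation.

## 1 Introduction

The *Reformulation-Linearization Technique* (RLT) of Sherali and Adams [9] builds linear programming (LP) relaxations by multiplying constraints together and treating monomials as new variables. Since high degrees call for many variables, Djeumou Fomeni, Kaparis and Letchford [5] proposed replacing the unwanted monomials with estimators of low degree. This gives exponentially large families of cutting planes.

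The main result of [5] is that these families can be separated efficiently. For a program with $n$ bounded variables, $m$ constraints and a set $B$ of binary variables, it has two parts.

- The cuts obtained by weakening from a fixed degree $d'$ to a fixed degree $d$, using stored estimators, can be separated in $\mathcal{O}(n^{d'}(n+m)^{d'})$ time [5, Theorem 8].
- The *strong $(s,t)$ inequalities*, derived from the linear constraints, are valid and can be separated at a solution of the RLT relaxation in $\mathcal{O}(mn|B|^2)$ time [5, Theorems 5 and 10].

(Numbering and comparisons refer to the December 2013 manuscript of [5].)

Most of the work lies in the second part. In [5], eight estimators of a cubic monomial give the ordinary $(s,t)$ inequalities, and a separate disjunctive argument strengthens them. Separation then splits into four cases, two of which need a fresh expansion of the inequality and new rules for positive and negative coefficients. For the strong 'mixed' and 'reverse' families, the details of separation are omitted.

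We show that the strengthening needs no theory of its own. An ordinary $(s,t)$ inequality comes from multiplying a constraint by $x_sx_t$. A strong one comes from multiplying it by one of
$$x_sx_t,\qquad x_s,\qquad x_t,\qquad x_s+x_t-x_sx_t.$$
A single estimator serves for all four multipliers and for coefficients of either sign. The second part therefore follows from the same term-by-term selection rule as the first, and the case analysis in the separation proof disappears. That rule is taken from [5]. For the first part, our only change is a sharper count, which gives $\mathcal{O}(n^{d'}(m+1)^{d'})$ time.

Section 2 recalls the definitions and earlier work. The estimator is given in Section 3, the cutting planes in Section 4, and the separation theorems in Section 5. These three sections rely on no outside theorem, apart from a closing remark on hardness. Section 6 gives a consequence for the strength of the cuts, and Section 7 concludes.

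## 2 Literature Review

We fix notation in Subsection 2.1, recall the cutting planes of [5] in Subsection 2.2, and credit related ideas in Subsection 2.3.

### 2.1 The RLT

Let $N=\{1,\dots,n\}$ and $B\subseteq N$. The feasible set is
$$X=\{x\in[0,1]^n:\ p^j(x)\ge 0\ (j=1,\dots,m),\ x_i\in\{0,1\}\ (i\in B)\},$$
where $p^j$ is a polynomial of degree $d_j\ge1$, given as a weighted sum of distinct monomials. Products are always *reduced* by means of $x_i^2=x_i$ for $i\in B$.

Fix $d\ge2$. The relaxation has a $y$ variable for each reduced monomial of degree between $2$ and $d$. For example, $y_{ij}$ stands for $x_ix_j$. A reduced polynomial $f$ of degree at most $d$ is *linearised* by substituting these variables. We write $f^*$ for the value of its linearisation at a given point $(x^*,y^*)$, and call $f^*$ the *slack* of $f\ge0$. The map $f\mapsto f^*$ is linear. A linearised inequality is *valid* if the polynomial inequality holds on $X$.

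Every solution of an RLT relaxation satisfies the *McCormick inequalities* [7]:
$$y_{st}\ge0,\qquad y_{st}\le x_s,\qquad y_{st}\le x_t,\qquad y_{st}\ge x_s+x_t-1. \tag{1}$$

### 2.2 The cutting planes of Djeumou Fomeni, Kaparis and Letchford

Fix $d'>d$, and suppose that a finite collection of over- and under-estimators of $x_1\cdots x_{d'}$ on the unit cube has been stored. Each has degree at most $d$, and there is at least one of each kind. Substituting variables or ones for $x_1,\dots,x_{d'}$ gives estimators for any monomial of degree at most $d'$.

Now take disjoint sets $S,T\subseteq N$ and a set $M'$ of constraints with $|S|+|T|+\sum_{j\in M'}d_j=d'$. Expand and reduce the valid inequality
$$\prod_{i\in S}x_i\ \prod_{i\in T}(1-x_i)\ \prod_{j\in M'}p^j(x)\ \ge\ 0. \tag{2}$$
Replace each monomial of degree above $d$ with an over-estimator if its coefficient is positive, and with an under-estimator if it is negative. We call the linearised result a *$(d,d')$ cut*.

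For the $(s,t)$ inequalities, take a linear constraint $\alpha^Tx\le\beta$, distinct $s,t\in B$, and a partition of $I=N\setminus\{s,t\}$ into possibly empty sets $S,T,W,R$. For $A\subseteq N$, put $\alpha(A)=\sum_{i\in A}\alpha_i$, and let $A^+$ and $A^-$ consist of the $i\in A$ with $\alpha_i>0$ and $\alpha_i<0$, respectively. Consider
$$
\begin{aligned}
\sum_{i\in S\cup W}\alpha_iy_{is}+\sum_{i\in T\cup W}\alpha_iy_{it}-\sum_{i\in W}\alpha_ix_i\ \le\ &-\alpha(W^-)+\big(U_s+\alpha(W^-)\big)x_s+\big(U_t+\alpha(W^-)\big)x_t\\
&+\big(\beta-U_s-U_t-\alpha(\{s,t\}\cup W^-\cup R^-)\big)y_{st},
\end{aligned} \tag{3}
$$
where
$$
\begin{aligned}
U_s&\in\big\{\alpha(S^+),\ \beta-\alpha(\{s\}\cup T^-\cup W^-\cup R^-)\big\},\\
U_t&\in\big\{\alpha(T^+),\ \beta-\alpha(\{t\}\cup S^-\cup W^-\cup R^-)\big\}.
\end{aligned}
$$
We call the four resulting inequalities the *variants* for the partition. Taking the first entry of each pair gives the *ordinary* $(s,t)$ inequality. Taking the smaller entry gives the *strong* one. The mixed and reverse families are described in Subsection 4.3.

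### 2.3 Related work

The ingredients that we use are classical. The affine functions in Subsection 4.2 are McCormick's estimators of $x_sx_t$ [7]. For fixed $x_s$ and $x_t$, inequality (5) below is the usual Lagrangian bound for a continuous knapsack problem. Choosing a separate multiplier for each term of a disjunction goes back to Balas [1], and Sherali *et al.* [10] use generalised factors and conditional logic within the RLT. Complementing variables is the well-known *switching* operation [3, 8].

Among later papers, Djeumou Fomeni [4] shows that cuts from [5] define facets for the edge-weighted clique problem. Bestuzheva *et al.* [2] accelerate the separation of RLT cuts formed with a single bound factor. We know of no proof of the separation theorems other than the one in [5].

## 3 A Quadratic Estimator

Fix a linear constraint $\alpha^Tx\le\beta$ and distinct $s,t\in B$. Any real function $g$ of $(x_s,x_t)\in\{0,1\}^2$ agrees with exactly one multilinear polynomial, namely
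$$g(0,0)(1-x_s)(1-x_t)+g(1,0)\,x_s(1-x_t)+g(0,1)(1-x_s)x_t+g(1,1)\,x_sx_t.$$
We identify $g$ with this polynomial. In particular, the positive part $g_+=\max\{g,0\}$ is again a polynomial of degree at most two.

**Lemma 1** *Let $F$ be any function of $(x_s,x_t)$, let $c$ be an affine function of $(x_s,x_t)$, and let $i\in I$. Then*
$$e_i(F,c)=\big(\alpha_i(c-F)\big)_+-\alpha_i\,c\,x_i$$
*has degree at most two, and $e_i(F,c)\ge-\alpha_iFx_i$ on $X$.*

**Proof.** Both terms have degree at most two. With $g=\alpha_i(c-F)$, the inequality reads $g_+\ge g\,x_i$, which holds because $0\le x_i\le1$. □

**Example 1:** Let $F=x_sx_t$ and $c=x_s$. With $\alpha_i=1$, the lemma gives $x_ix_sx_t\ge x_ix_s+x_sx_t-x_s$. With $\alpha_i=-1$, it gives $x_ix_sx_t\le x_ix_s$. Taking $c=x_t$, $c=x_s+x_t-1$ and $c=0$ gives the other six estimators used in [5]. □

## 4 The Cutting Planes

We first state the weakening principle of [5] in a form that allows arbitrary summands. We then apply it to the $(s,t)$ inequalities.

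### 4.1 Weakening term by term

**Lemma 2** *Suppose that $f_0+f_1+\dots+f_r\ge0$ on $X$, where $f_0$ has degree at most $d$. For $k=1,\dots,r$, let $E_k$ be a finite non-empty list of polynomials of degree at most $d$, each at least $f_k$ on $X$. Then $f_0+e_1+\dots+e_r\ge0$ is valid for every choice of $e_k\in E_k$. The least slack of these inequalities at any point is*
$$f_0^*+\sum_{k=1}^r\ \min_{e\in E_k}e^*. \tag{4}$$

**Proof.** Increasing the summands preserves the inequality. The slack is $f_0^*+\sum_k e_k^*$, and the $e_k$ are chosen independently. □

### 4.2 The ordinary and strong $(s,t)$ inequalities

Let $\mathcal F$ consist of the four functions $F:\{0,1\}^2\to\{0,1\}$ with $F(0,0)=0$ and $F(1,1)=1$. These are the multipliers listed in the introduction. Also let
$$\mathcal C=\{x_s,\ x_t,\ x_s+x_t-1,\ 0\},\qquad b=\beta-\alpha_sx_s-\alpha_tx_t.$$
We encode a partition of $I$ by letting $c_i$ be the first, second, third or fourth member of $\mathcal C$, according as $i$ lies in $S$, $T$, $W$ or $R$.

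For $F\in\mathcal F$, we have on $X$
$$0\le F\cdot(\beta-\alpha^Tx)=Fb+\sum_{i\in I}(-\alpha_iFx_i).$$
By Lemma 1, the inequality $Fb+\sum_{i\in I}e_i(F,c_i)\ge0$ is therefore valid. Written out, it is
$$\sum_{i\in I}\alpha_i\,c_i\,x_i\ \le\ Fb+\sum_{i\in I}\big(\alpha_i(c_i-F)\big)_+. \tag{5}$$
It remains only to recognise this inequality.

**Theorem 1** *For any partition of $I$, the linearisations of (5) for $F\in\mathcal F$ are exactly the four variants (3), and $F=x_sx_t$ gives the ordinary one. In particular, the ordinary and strong $(s,t)$ inequalities are valid.*

**Proof.** The left-hand sides agree by the definition of the $c_i$. The right-hand sides are functions of $(x_s,x_t)$, so it suffices to compare their values. Those of (5) are as follows.

| $(x_s,x_t)$ | $c_i$ on $S,T,W,R$ | value if $F=0$ there | value if $F=1$ there |
|---|---|---|---|
| $(0,0)$ | $0,0,-1,0$ | $-\alpha(W^-)$ | does not occur |
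| $(1,0)$ | $1,0,0,0$ | $\alpha(S^+)$ | $\beta-\alpha(\{s\}\cup T^-\cup W^-\cup R^-)$ |
| $(0,1)$ | $0,1,0,0$ | $\alpha(T^+)$ | $\beta-\alpha(\{t\}\cup S^-\cup W^-\cup R^-)$ |
| $(1,1)$ | $1,1,1,0$ | does not occur | $\beta-\alpha(\{s,t\}\cup R^-)$ |

In the same order, those of (3) are $-\alpha(W^-)$, $U_s$, $U_t$ and $\beta-\alpha(\{s,t\}\cup R^-)$. Thus $F(1,0)$ selects $U_s$, and $F(0,1)$ selects $U_t$. □

### 4.3 The mixed and reverse inequalities

Complementing $x_t$ means using $1-x_t$ as a variable in its place. This gives a program of the same form, in which $\alpha_t$, $\beta$ and $y_{it}$ are replaced with $-\alpha_t$, $\beta-\alpha_t$ and $x_i-y_{it}$. It permutes the four inequalities (1).

Write the strong inequality (3) after complementing $x_t$, or both $x_s$ and $x_t$, and translate it back to the original variables. The results are shown below. Each right-hand side is given by its four values, which are read from the previous table.

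| | mixed | reverse |
|---|---|---|
| complemented | $x_t$ | $x_s$ and $x_t$ |
| new names of $S,T,W,R$ | $R,W,T,S$ | $T,S,R,W$ |
| left-hand side | $\sum_{W}\alpha_ix_i+\sum_{T\cup R}\alpha_iy_{is}-\sum_{T\cup W}\alpha_iy_{it}$ | $\sum_{S\cup T\cup R}\alpha_ix_i-\sum_{T\cup R}\alpha_iy_{is}-\sum_{S\cup R}\alpha_iy_{it}$ |
| value at $(0,0)$ | $\min\{\alpha(W^+),\,\beta-\alpha(S^-\cup T^-\cup R^-)\}$ | $\beta-\alpha(W^-)$ |
| value at $(1,0)$ | $\beta-\alpha(\{s\}\cup S^-)$ | $\min\{\alpha(S^+),\,\beta-\alpha(\{s\}\cup T^-\cup W^-\cup R^-)\}$ |
| value at $(0,1)$ | $-\alpha(T^-)$ | $\min\{\alpha(T^+),\,\beta-\alpha(\{t\}\cup S^-\cup W^-\cup R^-)\}$ |
| value at $(1,1)$ | $\min\{\alpha(R^+),\,\beta-\alpha(\{s,t\}\cup S^-\cup T^-\cup W^-)\}$ | $-\alpha(R^-)$ |

These are the strong mixed and reverse inequalities of [5, Theorems 6 and 7]. Keeping the first entry of each minimum gives the ordinary ones of [5, Theorems 3 and 4]. All of them are therefore valid by Theorem 1.

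## 5 Separation

To solve the separation problem for a family, it suffices to find a member of least slack at $(x^*,y^*)$. We do so for every family by evaluating (4). Running times count arithmetic operations, comparisons and array accesses.

### 5.1 Separation for the $(d,d')$ cuts

Since $m+1\le n+m$, the following result implies [5, Theorem 8].

**Theorem 2** *Let $d$, $d'$ and the stored collection of estimators be fixed. At any point, the separation problem for the $(d,d')$ cuts can be solved in $\mathcal{O}(n^{d'}(m+1)^{d'})$ time.*

**Proof.** Apply Lemma 2 to each product (2), taking $f_1,\dots,f_r$ to be its terms of degree above $d$. Each minimum in (4) takes constant time. Like terms can be collected in one array indexed by the $\mathcal{O}(n^{d'})$ monomials, clearing only the entries used. So each product costs time proportional to the number of terms obtained by multiplying it out.

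For each $k\le d'$, there are at most $(2n)^k(m+1)^{d'}$ products with $|S|+|T|=k$. Each yields $\mathcal{O}(n^{d'-k})$ terms, since $p^j$ has $\mathcal{O}(n^{d_j})$ terms. Multiplying these two counts gives the bound. □

### 5.2 Separation for the $(s,t)$ inequalities

The next result contains [5, Theorems 9 and 10], together with the mixed and reverse cases.

**Theorem 3** *At any point, a variant (3) of least slack and an ordinary $(s,t)$ inequality of least slack can be found in $\mathcal{O}(mn|B|^2)$ time. If the point satisfies (1) for all pairs in $B$, as every solution of an RLT relaxation does, then so can a strong $(s,t)$ inequality of least slack. The same holds for the mixed and reverse families.*

**Proof.** Fix one of the $\mathcal{O}(m|B|^2)$ choices of linear constraint and ordered pair $(s,t)$. By Theorem 1 and Lemma 2, the least slack of a variant is
$$\min_{F\in\mathcal F}\Big\{(Fb)^*+\sum_{i\in I}\ \min_{c\in\mathcal C}\,e_i(F,c)^*\Big\}. \tag{6}$$
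Since $|\mathcal F|=|\mathcal C|=4$, this value and a minimising partition are found in $\mathcal{O}(n)$ time. For the ordinary inequalities, keep only $F=x_sx_t$.

In (3), the numbers $U_s$ and $U_t$ multiply $x_s-y_{st}$ and $x_t-y_{st}$, which are non-negative under (1). The strong variant of each partition then has the least slack of its four variants. So the strong inequality for the minimising partition attains (6).

For the mixed and reverse families, complement first. This changes only $\mathcal{O}(n)$ of the numbers used in (6), and preserves (1). □

**Remark:** The algorithm in [5] also searches over all variants, and its passage to the strong inequalities uses (1) implicitly. Without (1), exact separation of the strong inequalities is $\mathcal{NP}$-hard. To see this, let the $\alpha_i$ ($i\in I$) be positive integers with even sum $2K$, and let $B=\{s,t\}$, $\alpha_s=\alpha_t=0$ and $\beta=K$. Set $y^*_{st}=1-1/(2K)$ and $x^*_s=x^*_t=y^*_{st}-1/2$, with all other coordinates zero. The slack of the strong inequality is
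$$\tfrac12\big(2K-1-\min\{\alpha(S),K\}-\min\{\alpha(T),K\}\big).$$
This is negative exactly when $\alpha(S)=\alpha(T)=K$. Deciding whether such sets exist is the $\mathcal{NP}$-complete partition problem [6].

## 6 The Effect of the Strengthening

The form (5) also shows how much the strengthening can achieve. Recall the *triangle inequalities*, for distinct $i,j,k\in N$:
$$y_{ik}+y_{jk}\le x_k+y_{ij},\qquad x_i+x_j+x_k\le1+y_{ij}+y_{ik}+y_{jk}.$$
Padberg [8] showed that the triangle and McCormick inequalities on three indices describe the convex hull of the eight 0-1 vectors $(x_i,x_j,x_k,x_ix_j,x_ix_k,x_jx_k)$. Hence they imply the linearisation of $q\ge0$ for every multilinear quadratic $q$ in three variables that is non-negative on $\{0,1\}^3$.

**Theorem 4** *Let $p=\beta-\alpha^Tx\ge0$ be a linear constraint. Suppose that a point satisfies:*

- *all McCormick and triangle inequalities;*
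- *the linearisations of $x_kp\ge0$ and $(1-x_k)p\ge0$ for all $k\in B$;*
- *all ordinary $(s,t)$, mixed and reverse inequalities for this constraint.*

*Then it satisfies the strong inequalities of all three kinds for this constraint.*

**Proof.** The hypotheses are preserved by complementing, so it suffices to show that (5) has non-negative slack. Put $\rho_i(g)=(\alpha_ig)_+-\alpha_i\,g\,x_i$. Then (5) reads
$$Fp+\sum_{i\in I}\rho_i(c_i-F)\ge0. \tag{7}$$
If $g$ is affine in $(x_s,x_t)$, then $\rho_i(g)^*\ge0$ by Padberg's result. This settles $F=x_s$ and $F=x_t$, while $F=x_sx_t$ gives an ordinary inequality.

There remains $F=x_s+G$, where $G=(1-x_s)x_t$. The ordinary mixed inequalities in which $x_s$ is complemented are
$$Gp+\sum_{i\in I}\rho_i(c_i'-G)\ge0,\qquad c_i'\in\{1-x_s,\ x_t,\ x_t-x_s,\ 0\}. \tag{8}$$
Let $g_i=c_i-x_s$, so that $c_i-F=g_i-G$. For $i\in S\cup T$, we have $g_i\in\{0,\,x_t-x_s\}$, and we take $c_i'=g_i$. For $i\in W\cup R$, we have $g_i\in\{x_t-1,\,-x_s\}$, and we take $c_i'=0$. In the latter case $g_i$ and $-G$ are both non-positive, so $\rho_i(g_i-G)=\rho_i(g_i)+\rho_i(-G)$.

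Thus (7) is the sum of (8), the inequality $x_sp\ge0$, and the inequalities $\rho_i(g_i)\ge0$ for $i\in W\cup R$. Each of these has non-negative slack. □

## 7 Concluding Remarks

Up to complementing, all six families of $(s,t)$ inequalities in [5] are instances of (5). Their validity comes from the bound $g\,x_i\le g_+$, and their separation at a solution of the RLT relaxation amounts to evaluating (6). Once the first-level RLT constraints, the triangle inequalities and the three ordinary families are imposed, the strengthening does not improve the bound.

Inequality (5) remains valid for every non-negative function $F$ of $(x_s,x_t)$ and all affine $c_i$. We have not investigated whether these further choices give useful cutting planes in practice.
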